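\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\R{\mathbb R}\def\E{\mathbb E}\def\Pr{\mathbb P}
\def\D{\mathcal D}\def\Opt{\mathrm{Opt}}\def\Cov{\mathrm{Cov}}
\def\MNN{M^{\mathrm{NN}}}\def\hR{\widehat R}\def\hm{\widehat m}

\title{Memorization in Deep Fr\'echet Neural Networks:\\ An Eight-Neuron Example and a $\sqrt n$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep Fr\'echet neural network (DFNN) predicts a metric-space-valued response by a weighted Fr\'echet mean of the $n$ training responses, and is trained by comparing its predictions with those same responses. Kim, Chen and Dubey proved generalization bounds for DFNNs under curvature conditions that hold uniformly over the network parameters. We study what happens without these conditions. In the Wasserstein space over a nine-dimensional ball, we construct a fixed distribution and a fixed family of eight-neuron networks, one of which represents the conditional Fr\'echet mean exactly. The family memorizes about $n/2$ random labels, and every empirical risk minimizer over it is inconsistent, even if the weights have only $O(\log n)$ bits. Conversely, in any compact metric space, the training risk of a prespecified network is within any fixed $\varepsilon$ of its risk on new responses at the same predictors, except with probability $O(n^{-1/2})$. Thus $o(\sqrt n)$ networks of bounded last-layer width can be compared by their training risks. This order is sharp: on finite spaces that vary with $n$ but have uniformly bounded covering numbers, a list of $O(\sqrt n)$ networks fits noisy labels with vanishing error, with probability arbitrarily close to one. For bounded real responses, exponentially many networks would be needed.
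\end{abstract}

\section{Introduction}\label{sec:intro}

Many regression problems have responses, such as distributions, networks or shapes, that can be compared by a distance but cannot be added. The usual target is then the conditional Fr\'echet mean, which minimizes the conditional expected squared distance to the response. Global Fr\'echet regression \citep{PM} estimates it by a Fr\'echet mean of the observed responses, weighted as in linear least squares.

Several recent methods combine Fr\'echet regression with neural networks \citep{IZM,KCD,ZIM,MLM}. The deep Fr\'echet neural network (DFNN) of \citet{KCD} applies global Fr\'echet regression to the last hidden layer and trains the hidden layers by minimizing the in-sample squared distance. Its authors bound the excess risk of the trained network by an approximation error, a complexity term for the hidden layers, and an estimation error for the output layer. They assume that the population objective of the output layer has a well-separated minimizer, with curvature bounded below uniformly over all network parameters.

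It is natural to hope that this assumption is only a convenience of the proof. Hidden layers described by $o(n)$ bits cannot store $n$ labels, and the output layer has no trained parameters. For responses in an interval or in a fixed finite set, standard capacity bounds do show that a network of fixed size generalizes, with no curvature assumption.

We show that this reasoning fails in general. Each response enters the training criterion twice, once as a target and once inside the output layer. The output layer therefore already stores the sample, and training only has to make it readable. In our main example, the hidden layer balances two competing Wasserstein barycenters so precisely that a single observation decides between them.

We also determine how much tuning this takes. Sampling noise breaks near-ties in every compact metric space, except with probability of order $n^{-1/2}$. As a result, the training risk is reliable for $o(\sqrt n)$ candidate networks of bounded last-layer width, and it can fail completely for $O(\sqrt n)$ candidates.

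Section~\ref{sec:method} recalls the DFNN. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} gives the constructions, and Section~\ref{sec:disc} discusses their scope. Related work is reviewed in Appendix~\ref{app:related}, and the remaining appendices contain the proofs.

\subsection*{Main Contributions}
\begin{itemize}
\item We give a fixed, well-specified Wasserstein regression problem on which empirical Fr\'echet risk minimization over a family of eight-neuron networks is inconsistent (Theorem~\ref{thm:main}). It shows that the uniform curvature conditions of \citet{KCD} cannot be dropped, or imposed at the true network alone.
\item We prove an $O(n^{-1/2})$ tail bound for the fixed-design optimism of any prespecified DFNN in any compact metric space (Theorem~\ref{thm:upper}). It needs no uniqueness, curvature, covariance or norm condition.
\item We show that the order $n^{-1/2}$ is attained on a sequence of finite spaces with uniformly bounded covering numbers (Theorem~\ref{thm:lower}). Over such spaces, the threshold for fitting noise is $\frac12\log_2n$ trained bits.
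\item When all the assumptions of \citet{KCD} do hold, we show that the exponent of their output-layer term cannot be improved for finite-dimensional response spaces (Proposition~\ref{prop:rate}).
\end{itemize}

\section{The DFNN and Its Training Risk}\label{sec:method}

Let $(\Omega,d)$ be a compact metric space, and let $N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover it. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ in $\D\times\Omega$, where $\D\subset\R^p$ is the support of $X$. Write
\[
M(\omega,x)=\E\{d^2(Y,\omega)\mid X=x\},\qquad
m_\oplus(x)\in\argmin_{\omega\in\Omega}M(\omega,x),
\]
and let $R^*=\E M\{m_\oplus(X),X\}$ be the smallest possible risk.

The hidden layers of a DFNN form a ReLU network $g\colon\D\to\R^k$, where $k$ is the width of the last hidden layer. Let $\widehat\mu$ and $\widehat\Sigma$ be the sample mean and covariance of $g(X_1),\dots,g(X_n)$. The prediction at $x$ is
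\begin{equation}\label{eq:layer}
\begin{gathered}
\hm_g(x)\in\argmin_{\omega\in\Omega}\sum_{j=1}^n w_j(x)\,d^2(Y_j,\omega),\\
w_j(x)=\frac1n\Big[1+\{g(x)-\widehat\mu\}^\top\widehat\Sigma^{-1}\{g(X_j)-\widehat\mu\}\Big],
\end{gathered}
\end{equation}
with a Moore--Penrose inverse if needed. Ties may be broken by any measurable rule depending on $x$, $g$ and the sample, and our results hold for all such rules. Replacing sample averages by expectations gives the population objective $\MNN(\omega,x;g)$.

For any variable $Z$, the sum $\sum_jw_j(x)Z_j$ is the fitted value at $x$ of the least-squares regression of $Z$ on $(1,g)$. In particular, the matrix with entries $w_{ij}=w_j(X_i)$ is an orthogonal projection of rank at most $k+1$ whose range contains the constants.

We distinguish the training risk, the fixed-design risk and the prediction risk:
\begin{gather*}
\hR(g)=\frac1n\sum_{i=1}^n d^2\{Y_i,\hm_g(X_i)\},\qquad
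R_n(g)=\frac1n\sum_{i=1}^n M\{\hm_g(X_i),X_i\},\\
R(g)=\E_X M\{\hm_g(X),X\}.
\end{gather*}
A DFNN is trained by minimizing $\hR$. Following \citet{Efron}, we call $\Opt(g)=R_n(g)-\hR(g)$ the \emph{optimism}. For a parametrized family $g_\theta$ we write $\hR(\theta)$, $R(\theta)$, and so on.

\begin{remark}\label{rem:euclid}
If $\Omega=[0,1]$, then $\hm_g$ is a clipped affine function of $g$. Such functions form a class of pseudo-dimension at most $k+1$. Covering bounds \citep{AB} and Hoeffding's inequality give $\Pr\{|\Opt(g)|>\varepsilon\}\le C_{k,\varepsilon}\exp(-cn\varepsilon^2)$. For fixed $k$, the optimism therefore vanishes uniformly over any list of $e^{o(n)}$ networks.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

Theorem~4 of \citet{KCD} bounds $R(\widehat\theta)-R^*$ for an empirical risk minimizer $\widehat\theta$. In the form given in their Remark~3, the bound is
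\begin{equation}\label{eq:kcd}
O_\Pr\big(\sqrt{P/n}+n^{-\zeta}+\Upsilon\big),\qquad \zeta=\frac1{2\{\alpha-\min(\kappa,1)\}}.
\end{equation}
Here $P$ counts the parameters, $\Upsilon$ is the approximation error, and $\kappa$ is an entropy exponent. The exponent $\alpha$ describes the growth of $\MNN(\cdot,x;\theta)$ away from its minimizer. Of their fourteen assumptions, Assumptions~9, 12 and~14 require such separation and growth uniformly in $\theta$. We call these three the \emph{uniform curvature conditions}.

Let $\mathbb B$ be the closed ball of radius $5$ in $\R^9=\R\times\R\times\R^7$. Let $H$ be the group of the four maps
\[
(z,u,v)\mapsto(\epsilon_1z,\epsilon_2u,\epsilon_1\epsilon_2v),\qquad \epsilon_1,\epsilon_2\in\{-1,1\},
\]
and put $[y]=\frac14\sum_{h\in H}\delta_{hy}$. Let $\Omega_1$ be the space of all probability measures on $\mathbb B$ with the $2$-Wasserstein metric, and let $\Omega_0=\{[y]:y\in\mathbb B\}$, a nine-dimensional subspace.

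\begin{theorem}\label{thm:main}
Let $\Omega$ be $\Omega_0$ or $\Omega_1$. There are a distribution of $(X,Y)$, a family of one-hidden-layer ReLU networks with eight neurons, indexed by a closed ball $\Theta\subset\R^{56}$, a point $\theta_*\in\Theta$ and a constant $c_0>0$, none depending on $n$, with the following properties. Put $\Theta_n=\Theta\cap(\theta_*+n^{-4}\mathbb Z^{56})$.
\begin{enumerate}
\item[(i)] For every $x\in\D$, both $M(\cdot,x)$ and $\MNN(\cdot,x;\theta_*)$ have the unique minimizer $m_\oplus(x)$. Moreover, $R(\theta_*)\to R^*$ in probability.
\item[(ii)] There are a $\mathrm{Bernoulli}(1/3)$ label $L(Y)$ independent of $X$, a set $\D_0$ with $\Pr(X\in\D_0)=1/2$, and sets $U_0,U_1\subset\Omega$ at positive distance, such that with probability tending to one some $\theta^\circ\in\Theta_n$ satisfies
\[
\hm_{\theta^\circ}(X_i)\in U_{L(Y_i)}\quad\text{for every $i$ with }X_i\in\D_0 .
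\]
\item[(iii)] With probability tending to one, every $\widehat\theta\in\Theta$ with $\hR(\widehat\theta)\le\min_{\Theta_n}\hR$ satisfies
\[
\hR(\widehat\theta)\le R^*-\tfrac15\qquad\text{and}\qquad R(\widehat\theta)\ge R^*+c_0 .
\]
In particular, this holds for every empirical risk minimizer over $\Theta$ or over $\Theta_n$.
\end{enumerate}
\end{theorem}

By part (i), $\Upsilon=0$, so \eqref{eq:kcd} would imply consistency. Part (iii) also shows that $R-\hR\ge1/5$ at every empirical risk minimizer over any larger class of networks.

\begin{remark}\label{rem:assumptions}
We read the assumptions of \citet{KCD} for the given architecture and on the support $\D$, which is compact but is not a cube. Their Sobolev condition of order one then says that $M(\omega,\cdot)$ is bounded and Lipschitz, uniformly in $\omega$. On $\Omega_0$, the example satisfies all their assumptions other than the uniform curvature conditions, and it satisfies those three at $\theta=\theta_*$ with exponent $2$. This is checked in Appendix~\ref{app:truth}.
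\end{remark}

\begin{remark}\label{rem:holdout}
The failure is caused by reusing the responses. Suppose that $\widetilde\theta\in\Theta_n$ minimizes the average loss of $\hm_\theta$ on an independent sample of size $n$. Since $\log|\Theta_n|=O(\log n)$, Hoeffding's inequality gives $R(\widetilde\theta)\le R(\theta_*)+O_\Pr(\sqrt{\log n/n})$. Hence $\widetilde\theta$ is consistent.
\end{remark}

The next result shows that a network chosen without looking at the responses rarely behaves in this way, whatever the geometry.

\begin{theorem}\label{thm:upper}
Let $\Omega$ be a compact metric space of diameter at most $1$. Let $g$ be any measurable map into $\R^k$, which may depend on $X_1,\dots,X_n$ but not on the responses. For every distribution of $(X,Y)$ and every $\varepsilon\in(0,1)$,
\[
\Pr\{|\Opt(g)|>\varepsilon\mid X_1,\dots,X_n\}\le
\frac{C\,(k+1)^2\,N(\varepsilon/104)}{\varepsilon^{13/2}\sqrt n},
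\]
where $C$ is a universal constant.
\end{theorem}

\begin{corollary}\label{cor:list}
Let $\mathcal G_n$ be a prespecified list of $o(\sqrt n)$ networks of bounded last-layer width. The distribution and the compact space may vary with $n$, provided that the diameter and each covering number $N(\varepsilon)$ stay bounded. Then $\max_{g\in\mathcal G_n}|\Opt(g)|\to0$ in probability, and any minimizer $\widehat g$ of $\hR$ over $\mathcal G_n$ satisfies
\[
R_n(\widehat g)\le\min_{g\in\mathcal G_n}R_n(g)+o_\Pr(1),\qquad \hR(\widehat g)\ge R^*-o_\Pr(1).
\]
\end{corollary}

Compared with Remark~\ref{rem:euclid}, a tail of order $n^{-1/2}$ looks weak. It is nevertheless the correct order.

\begin{theorem}\label{thm:lower}
For all large $n$ there are a finite metric space, with diameter at most $3$ and $N(\varepsilon)\le40/\varepsilon$ for $\varepsilon\le1$, and a distribution of $(X,Y)$ with $R^*=1/2+o(1)$, such that the following holds. For every fixed $A\ge1$ there is a prespecified list $\mathcal G_n$ of at most $3A^2\sqrt n$ ReLU networks, with two hidden layers of widths $5$ and $2$, for which
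\[
\Pr\Big\{\min_{g\in\mathcal G_n}\hR(g)\le100\,n^{-6}\Big\}\ge1-\frac8A-o(1).
\]
Consequently, some prespecified network has $\Pr\{\Opt(g)>1/4\}\ge c/\sqrt n$ for a universal $c>0$.
\end{theorem}

Finally, we return to the case in which the uniform curvature conditions hold. In a finite-dimensional space every $\kappa<1$ is admissible, so $\zeta$ can be taken arbitrarily close to $1/\{2(\alpha-1)\}$. An elementary example shows that no larger exponent is possible.

\begin{proposition}\label{prop:rate}
For every $\alpha\ge2$ there are a compact set $\Omega\subset\R^3$, a distribution and a family of one-neuron networks that satisfy all fourteen assumptions of \citet{KCD}, read as in Remark~\ref{rem:assumptions}, with exponent $\alpha$, every $\kappa<1$ and $\Upsilon=0$. For this problem, $R(\widehat\theta)-R^*$ has exact order $n^{-1/\{2(\alpha-1)\}}$ in probability.
\end{proposition}

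\section{Examples}\label{sec:examples}

\subsection{Example Setups}

\begin{example}\label{ex:wass}
(Distributional responses, for Theorem~\ref{thm:main}.)
Write points of $\R^9$ as $y=(z,u,v)$, with $v=(v_0,v')\in\R\times\R^6$. Fix a small absolute constant $\rho>0$. Choose a basis $\tau_1,\dots,\tau_8$ of $\R^8$, with $|\tau_l|\le\rho/64$, inside the open cone
\[
\mathcal C=\{(t,v_0,v'):t<0,\ v_0>|v'|\}.
\]
Then choose positive constants $r$, $c$ and $\delta$, in this order, each sufficiently small in terms of the earlier choices.

\emph{Predictors.} Let $X=(\widetilde A,T)\in\R^7\times\R^8$. With probability $1/2$, $X$ is a \emph{main} point: $\widetilde A=(1,A)$ with $A$ uniform on the unit sphere $\mathbb S^5\subset\R^6$, and $T=0$. Otherwise $X$ is an \emph{auxiliary} point: $\widetilde A=0$, $A=0$, and $T$ is uniform on $\{\pm\tau_1,\dots,\pm\tau_8\}$.

\emph{Networks.} For $\theta\in\Theta=\{\theta\in\R^{8\times7}:\|\theta\|_{\mathrm F}\le r\}$, put
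\[
g_\theta(X)=T+\theta\widetilde A .
\]
A ReLU layer with weight matrix $(\theta,I)$ and all biases equal to $1$ computes $g_\theta$ plus a constant, and the constant does not affect \eqref{eq:layer}. Let $\theta_*$ have first column $c(-1,1,0,\dots,0)^\top$ and zeros elsewhere.

\emph{Responses.} Let $Y=[y]$, where $y$ has one of three types. The type is uniform and independent of $X$.
\begin{center}
\begin{tabular}{lll}
\toprule
Type & $y=(z,u,v_0,v')$ & $Z(y)$\\
\midrule
anchor & $(3,\ 3+2\xi_0-\xi_t,\ 2+\xi_0,\ \xi')$ & $(1,2,0)+\xi$\\
switch & $(3,\ 1,\ -2,\ 0)$ & $(0,-2,0)$\\
key & $(0,\ 1+2\delta,\ \delta,\ -\delta A)$ & $(-1,\delta,-\delta A)$\\
\bottomrule
\end{tabular}
\end{center}
The last column gives the statistic
\begin{equation}\label{eq:Z}
Z(y)=(t(y),v_0,v')\in\R^8,\qquad t(y)=-u+2v_0+5\cdot\mathbf 1\{y\text{ is the switch}\}.
\end{equation}
For an anchor, the offset $\xi=(\xi_t,\xi_0,\xi')$ equals $\pm\rho e_l$, $l=1,\dots,8$, with conditional probability $1/16\pm\bar\xi_l/(2\rho)$, where $\bar\xi=3g_{\theta_*}(X)-\delta(0,1,-A)$. These probabilities are at least $1/32$, and $\xi$ has conditional mean $\bar\xi$. Hence
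\begin{equation}\label{eq:EZ}
\E\{Z(y)\mid X\}=g_{\theta_*}(X).
\end{equation}
In Theorem~\ref{thm:main}(ii), $\D_0$ is the set of main points and $L(Y)$ indicates that $y$ is a key.
\end{example}

\begin{example}\label{ex:finite}
(Nearly binary responses, for Theorem~\ref{thm:lower}.)
Put $q=n^3$, $\lambda=q^{-1}$ and $\eta=q^{-5}$. Let $X$ be uniform on $\D=\{1/q,2/q,\dots,1\}$. If $X\le1/2$, a label $\sigma\in\{-1,1\}$ equals $-1$ with probability $3/4$; otherwise $\sigma=1$. Let $z(x)=\eta x+\mathbf 1\{x>7/8\}$. The space $\Omega$ consists of the following points of the Euclidean space $\R^3\times\R^\D$, for $\sigma=\pm1$ and $a\in\D$:
\begin{align*}
y(\sigma,a)&=\big(\sigma,\ 2\lambda z(a),\ 0,\ 2\lambda\sigma e_a\big),\\
\omega(\sigma,a)&=\big(\sigma,\ \lambda a,\ \lambda\sqrt{1-a^2+2\eta a^2},\ \lambda\sigma e_a\big).
\end{align*}
The response is $Y=y(\sigma,X)$. The candidate networks are
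\[
g_t(x)=(\mathbf 1\{x>t\},\,z(x)),\qquad t=\frac34+\frac l{An},\quad l\in\mathbb Z,\quad |l|\le A^2\sqrt n .
\]
For $x,t\in\D$ we have $\mathbf 1\{x>t\}=q(x-t)_+-q(x-t-1/q)_+$, and any threshold can be rounded down to $\D$. Thus each $g_t$ is a ReLU network with widths $5$ and $2$.
\end{example}

\begin{example}\label{ex:flat}
(A flat output objective, for Proposition~\ref{prop:rate}.)
Let $X$ be uniform on $\D=\{\pm1,\pm3\}$, and put $\chi(\pm3)=1$ and $\chi(\pm1)=-1$. Let $Y=(3\xi-\chi(X),0,2X)$, where $\xi$ is an independent uniform sign. The set $\Omega\subset\R^3$ consists of the eight values of $Y$ and the four arcs
\[
\omega(s,x)=\big(\chi(x)s,\ \sqrt{1-s^2+s^\alpha},\ 2x\big),\qquad 0\le s\le1/2,\quad x\in\D .
\]
The networks are $g(x)=(wx+b)_+$ with $1\le w\le2$ and $6\le b\le7$.
\end{example}

\subsection{How the Labels Are Recovered}

In Example~\ref{ex:wass}, the four atoms of the switch can be matched to those of the anchors in two almost equally good ways. This gives two competing barycenters. The auxiliary points allow $\theta$ to control the fitted value of $Z$ on the main points. Training can then give the second barycenter an advantage of order $n^{-3}$ at every main point. It can also arrange that, at the predictor with direction $a$, a key with $A=a$ is indifferent between two matchings to the first barycenter. If that key is in the sample, rematching it gains order $n^{-2}$ and reverses the decision.

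In Example~\ref{ex:finite}, only one equation has to be tuned: the labels to the left of $t$ must sum to zero. The leading coordinate then drops out of the objective, and the small coordinates select the label of the training point itself. The sum is an integer with fluctuations of order $\sqrt n$, which explains the number of candidates.

\section{Discussion}\label{sec:disc}

Outside the uniform curvature conditions, neither the number of parameters, their norms nor their precision controls the generalization of a DFNN in the usual way. For compact spaces and bounded last-layer width, the training risk remains reliable for $o(\sqrt n)$ candidates, and in general for no more. Evaluating candidates on responses that are withheld from the output layer restores the usual logarithmic dependence on their number.

Our results do not contradict the generalization theorem of \citet{KCD}. Like that theorem, Theorem~\ref{thm:main} concerns empirical risk minimizers, and it does not say that gradient descent finds them. Its inconsistency statement is for the family in Example~\ref{ex:wass}; for larger families we prove only a constant generalization gap. We make no claim of memorization for univariate distributions, graph Laplacians or spheres. Theorem~\ref{thm:upper} concerns new responses at the observed predictors, and we do not know whether it extends to new predictors. It would also be useful to know whether the $\sqrt n$ threshold is attained in a fixed Wasserstein space.

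\appendix

\section{Detailed Review of Related Work}\label{app:related}

\subsection{Fr\'echet Regression and Deep Learning}
Rates for Fr\'echet regression are usually derived from growth conditions on a population objective \citep{PM,Schoetz}. The closest work to ours, \citet{KCD}, extends this approach to trained features. \citet{IZM} use a low-dimensional representation of the responses, and \citet{ZIM} learn nonnegative weights for a Fr\'echet mean of observed responses. \citet{MLM} regress squared distances to reference responses on the predictors and obtain risk bounds without a curvature condition. Their networks are trained by scalar least squares, so our examples do not apply to them. We know of no earlier memorization result for DFNNs, and of no earlier bound on the optimism of global Fr\'echet regression in arbitrary compact spaces.

\subsection{Overfitting with Few Parameters}
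Small networks with specially chosen activations can have infinite VC dimension \citep{Sontag}, because their parameters encode the labels in many digits. In Theorem~\ref{thm:main} the parameters have only $O(\log n)$ bits. \citet{TR} study the additional optimism caused by tuning in Euclidean models. \citet{NSSSU} construct algorithms that generalize separately but not after composition. Their conclusion is similar in spirit to ours, although they design the algorithms, whereas our estimator is given.

\subsection{Isolation, Stability and Smeariness}
The proof of Theorem~\ref{thm:upper} uses three classical ideas: randomness isolates a minimizer \citep{MVV}, antichains yield anti-concentration \citep{Erdos}, and stability implies generalization \citep{DW,BE}. \citet{ADPR} obtain generalization for optimization layers by injecting noise; we use only the randomness already present in the responses. The alignment identity in Lemma~\ref{lem:bary} is standard in Procrustes analysis \citep{Gower}. Proposition~\ref{prop:rate} adapts the slow convergence of smeary means \citep{HH} to a case in which the true risk grows linearly.

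\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Example~\ref{ex:wass}. Constants in $O(\rho)$ are absolute, while those in bounds such as $O(n^{-4})$ may depend on the example. Points with $v'=0$ are written as $(z,u,v_0)$. Put
\[
\ell(y,p)=\min_{h\in H}|hy-p|^2,\qquad P_1=\tfrac13(6,5,0),\qquad P_2=\tfrac13(6,3,4).
\]
The three types lie within $O(\rho)$ of the following base points, whose losses are found by direct calculation:
\begin{equation}\label{eq:table}
\begin{array}{c|ccc|c}
 &\text{anchor }(3,3,2)&\text{switch }(3,1,-2)&\text{key }(0,1,0)&\text{average}\\ \hline
9\,\ell(\cdot,P_1)&61&49&40&50\\
9\,\ell(\cdot,P_2)&49&49&52&50
\end{array}
\end{equation}

\subsection{Barycenters}

Call a probability measure $\nu$ on the possible values of $y$ \emph{admissible} if each type has mass within $\rho$ of $1/3$. Let $b$ be the mass of the switch, and define
\[
F_\nu(p)=\int\ell(y,p)\,d\nu,\qquad f=\int y\,d\nu,\qquad (\bar t,\bar v)=\int Z\,d\nu .
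\]
For a measurable set $S$ of keys, put
\[
V_S=\int_Sv\,d\nu,\qquad \psi(S)=|V_S|^2-\bar v\cdot V_S,\qquad \Psi=\sup_S\psi(S)\ge0 .
\]

\begin{lemma}\label{lem:bary}
Let $\rho$ be sufficiently small, $\delta\le\rho$, and $\nu$ admissible. Up to the action of $H$, every minimizer of $F_\nu$ on $\mathbb B$ is of one of two kinds:
\begin{enumerate}
\item[(1)] $p=f-2(0,0,V_S)=P_1+O(\rho)$, for a set $S$ with $\psi(S)=\Psi\ge b\bar t$;
\item[(2)] $p=f+b(0,-2,4)=P_2+O(\rho)$, in which case $b\bar t\ge\Psi$.
\end{enumerate}
Every minimizer $\omega\in\Omega$ of $\int d^2([y],\omega)\,d\nu$ is supported on the minimizers of $F_\nu$, and satisfies $d^2([y],\omega)=\int\ell(y,p)\,d\omega(p)$ for $\nu$-almost every $y$. If the minimizers of $F_\nu$ form one orbit $Hp$, then $\omega=[p]$.
\end{lemma}

\begin{proof}
For a measurable assignment $y\mapsto h(y)\in H$, put $f_h=\int h(y)y\,d\nu\in\mathbb B$. Then
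\[
\int|h(y)y-p|^2\,d\nu=\int|y|^2\,d\nu-|f_h|^2+|p-f_h|^2,
\]
and $F_\nu(p)$ is the minimum of the left side over assignments. Hence, if $p$ minimizes $F_\nu$ and $h(y)y$ is a point of $Hy$ nearest to $p$, then $p=f_h$ and $|f_h|$ is maximal among all assignments.

First let $\nu_0$ be uniform on the three base points. Applying an element of $H$, we may leave the anchor fixed. Adding the four images of the switch gives $(6,4,0)$, $(6,2,4)$, $(0,4,4)$ and $(0,2,0)$, and the key adds $(0,\pm1,0)$. The largest squared norm is $61$, attained exactly at $3P_1$ and $3P_2$. Thus $F_{\nu_0}$ has minimizers $HP_1\cup HP_2$. Since $\sup_{\mathbb B}|F_\nu-F_{\nu_0}|=O(\rho)$, every minimizer of $F_\nu$ is, up to $H$, as close as we wish to $P_1$ or $P_2$ when $\rho$ is small.

Near $P_1$, the unique nearest image of an anchor or of the switch is the point itself. For a key it is either the point itself or the point with $v$ replaced by $-v$. This gives the formula in (1). Near $P_2$, the unique nearest image of an anchor or a key is the point itself, and that of the switch is $(3,-1,2)$. This gives the formula in (2). By \eqref{eq:Z}, the squared norms in the two cases are
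\[
|f|^2+4\psi(S)\qquad\text{and}\qquad|f|^2+4b\bar t .
\]
All these vectors come from assignments, so maximality gives the stated inequalities.

For any probability measure $\omega$ we have $d^2([y],\omega)\ge\int\ell(y,p)\,d\omega(p)$. Equality holds when $\omega=[p]$, by an equivariant coupling. Therefore
\[
\int d^2([y],\omega)\,d\nu\ \ge\ \int F_\nu\,d\omega\ \ge\ \min F_\nu ,
\]
and the lower bound is attained in $\Omega_0$. Every minimizer $\omega$ must make both inequalities equalities. If its support lies in one orbit $Hp$, equality for the switch forces an optimal coupling to send each point of $Hp$ to its unique nearest image of the switch. This is a bijection between two four-point sets, so $\omega$ is uniform.
\end{proof}

\subsection{Positivity of the Weighted Measures}

Write $Y_j=[y_j]$ and $\widehat\nu_{x,\theta}=\sum_jw_j(x)\delta_{y_j}$, with the weights of $g_\theta$. Let $\nu_{x,\theta}$ be the population version. A priori these are signed measures of total mass one.

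\begin{lemma}\label{lem:weights}
For sufficiently small $r,c,\delta$, every $\nu_{x,\theta}$ is admissible and has type masses exactly $1/3$. With probability tending to one, the following hold for all $x\in\D$ and $\theta\in\Theta$: the measure $\widehat\nu_{x,\theta}$ is admissible, the key with $A=0$ has mass at least $1/12$, and $1/(2n)\le w_j(x)\le2/n$ for every main point $X_j$. The type masses of $\widehat\nu_{x,\theta}$ converge to $1/3$ in probability, uniformly in $x$ and $\theta$.
\end{lemma}

\begin{proof}
The vectors $T$ and $\widetilde A$ are uncorrelated, so $\Cov\{g_\theta(X)\}\succeq\Cov(T)\succ0$. Apart from the keys at main points, $y$ takes eighteen values: sixteen anchors, the switch, and the key with $A=0$. The mass of each is the least-squares fit of its indicator. These masses, the type masses and the rescaled weights $nw_j(x)$ are continuous functions of $\theta$, of the predictor values, and of finitely many moments. The sample moments converge to the population moments, which depend continuously on $c$ and $\delta$.

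By compactness, it suffices to inspect the population quantities in the limit $\theta=0$, $c=\delta=0$. The feature is then $T$, which is centered and vanishes at main points, so the rescaled weight of a main point is $1$. The conditional probability of each anchor and of the switch is affine in $T$ and at least $1/96$, and least squares reproduces it. The indicator of a key at an auxiliary point is uncorrelated with $T$, so its fit is $1/6$. All the required inequalities are thus strict in the limit. Finally, the type is independent of $X$, so the population fit of each type indicator is $1/3$ for all $\theta,c,\delta$.
\end{proof}

We work on this event from now on, so that Lemma~\ref{lem:bary} describes every prediction.

\subsection{The True Network}\label{app:truth}

Let $\nu$ be either $\nu_{x,\theta_*}$ or the conditional law $\nu_x$ of $y$ given $X=x$. In both cases the type masses are $1/3$, and $(\bar t,\bar v)=g_{\theta_*}(x)$ by \eqref{eq:EZ}. Since $y$ is a linear function of $Z(y)$ and the type indicators, both measures have the same $f$.

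Suppose that $g_{\theta_*}(x)\in\mathcal C$, as happens at main points and when $T=\tau_l$. Then $\bar t<0$, and for small $\delta$,
\[
\psi(S)\le\delta\,\nu(S)\{2\delta-(\bar v_0-|\bar v'|)\}<0\qquad\text{whenever }\nu(S)>0 .
\]
By Lemma~\ref{lem:bary}, the minimizers of $F_\nu$ form the orbit of $p_*(x)=f$. In the remaining case $g_{\theta_*}(x)=-\tau_l$, we have $\Psi=O(\delta)<b\bar t$. The minimizers then form the orbit of $p_*(x)=f+b(0,-2,4)$.

Thus $[p_*(x)]$ is the unique minimizer of both $M(\cdot,x)$ and $\MNN(\cdot,x;\theta_*)$. The values of $f,b,\bar t,\bar v$ under $\widehat\nu_{x,\theta_*}$ converge uniformly to those above, so the same strict inequalities hold with probability tending to one. Hence $\hm_{\theta_*}\to m_\oplus$ uniformly in probability. This proves (i).

In both cases, the image of $y$ nearest to $p_*(x)$ is unique, with a margin that is uniform in $x$ and $y$. For keys in the first case, this follows from $\bar v\cdot v\ge\delta(\bar v_0-|\bar v'|)$. Consequently $F_\nu(p)=\min F_\nu+|p-p_*(x)|^2$ on a neighborhood of $p_*(x)$ of fixed radius. By compactness, there is $c_1>0$ such that
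\begin{equation}\label{eq:growth}
F_\nu(p)-\min F_\nu\ge c_1\,\ell\{p_*(x),p\},\qquad p\in\mathbb B,\ x\in\D,\ \nu\in\{\nu_x,\nu_{x,\theta_*}\}.
\end{equation}

We can now verify Remark~\ref{rem:assumptions}. On $\Omega_0$, \eqref{eq:growth} gives Assumptions~4 and~8 of \citet{KCD}, which concern the growth of the true risk. It also gives Assumptions~9, 12 and~14 at $\theta_*$. Compactness gives the existence, moment and tightness conditions (1, 7, 11). The covariance conditions (2, 5) follow from $\Cov\{g_\theta(X)\}\succeq\Cov(T)$, and the norm conditions (6, 10) hold because $\Theta$ is bounded. The atoms of $\nu_x$ and their probabilities are Lipschitz in $x$, which gives Assumption~3. The entropy condition (13) holds because $\Omega_0$ is a Lipschitz image of $\mathbb B$.

\subsection{Tuning the Tie}

Let $\mathsf M$ denote the sample or population mean of $(1,X)(1,X,Z)^\top$. At a main point with direction $a$, the least-squares fit of $Z$ on $(1,g_\theta)$ is affine in $a$. Write it as $\Phi(\theta,\mathsf M)\binom1a$, where $\Phi(\theta,\mathsf M)\in\R^{8\times7}$. The map $\Phi$ is smooth wherever the covariance of the features is invertible.

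Let $\mathsf M_0$ be the population value for $c=\delta=0$, when $\E(Z\mid X)=T$. Under $\mathsf M_0$, we have $\E Z=0$, and the matrix of regression coefficients is $I+O(\|\theta\|)$. At a main point, $g_\theta(x)-\E g_\theta(X)=\theta\binom{1/2}a$. Hence
\[
\Phi(\theta,\mathsf M_0)=\theta\,\mathrm{diag}(\tfrac12,1,\dots,1)+O(\|\theta\|^2).
\]
The derivative at $\theta=0$ is invertible. By the implicit function theorem, there is $\epsilon_0>0$, depending on $r$ but not on $c$ or $\delta$, with the following property. If $\|\mathsf M-\mathsf M_0\|\le\epsilon_0$ and $\|\Phi^\circ\|\le\epsilon_0$, then $\Phi(\theta,\mathsf M)=\Phi^\circ$ has a solution with $\|\theta\|_{\mathrm F}\le r/2$.

For small $c$ and $\delta$, the sample moments satisfy this condition with probability tending to one. We prescribe the fit $(n^{-3},c,ca)$ and round the solution to a point $\theta^\circ\in\Theta_n$. At every main point $x$, the measure $\widehat\nu_{x,\theta^\circ}$ then has
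\begin{equation}\label{eq:tuned}
\bar t=n^{-3}+O(n^{-4}),\qquad \bar v=c(1,a)+O(n^{-4}).
\end{equation}

\subsection{Reading the Labels}

We first bound the spacings of the directions. For a main point $X_i$, let $s_{i,l}$ be the $l$th smallest of the numbers $1-A_i\cdot A_j$ over main points $X_j$ with $j\ne i$. A cap $\{a\in\mathbb S^5:1-A_i\cdot a\le s\}$ has measure at most $C_1s^{5/2}$. Put $\gamma=32\delta/c$, and take $\delta$ so small that $eC_1\gamma^{5/2}\le1/2$. Then
\[
\Pr(s_{i,l}<\gamma l/n)\le\binom nl\{C_1(\gamma l/n)^{5/2}\}^l\le2^{-l}(l/n)^{3/2}.
\]
Summing over $l$ and $i$ shows that, with probability $1-O(n^{-1/2})$,
\begin{equation}\label{eq:spacing}
s_{i,l}\ge\gamma l/n\qquad\text{whenever $s_{i,l}$ is defined.}
\end{equation}

Fix a main point $X_i$ and let $\nu=\widehat\nu_{X_i,\theta^\circ}$. A key with direction $a$ has $v=\delta(1,-a)$, so \eqref{eq:tuned} gives
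\begin{equation}\label{eq:psi}
\psi(S)=|V_S|^2-c\delta\int_S(1-A_i\cdot a)\,d\nu+O(n^{-4}),\qquad |V_S|^2\le2\delta^2\nu(S)^2 .
\end{equation}

Suppose that $y_i$ is a key, and take $S=\{y_i\}$. The integral vanishes, and $|V_S|^2\ge\delta^2/(2n^2)$ by Lemma~\ref{lem:weights}. For large $n$ this gives $\Psi>b\bar t$, so all minimizers are of kind (1).

Suppose that $y_i$ is not a key. We claim that the first two terms in \eqref{eq:psi} have a nonpositive sum for every $S$. If $S$ contains the key with $a=0$, the sum is at most $2\delta^2-c\delta/12\le0$. Otherwise, let $S$ contain $l$ observed keys at main points. Lemma~\ref{lem:weights} and \eqref{eq:spacing} bound the sum by
\[
\frac{8\delta^2l^2}{n^2}-\frac{c\delta}{2n}\sum_{l'=1}^l\frac{\gamma l'}n
\le\frac{l^2}{n^2}\Big(8\delta^2-\frac{c\delta\gamma}4\Big)=0 .
\]
Hence $\Psi=O(n^{-4})<b\bar t$, and all minimizers are of kind (2).

This proves (ii), with $U_1$ and $U_0$ the sets of measures in $\Omega$ supported within a suitable distance $O(\rho)$ of $HP_1$ and $HP_2$, respectively.

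\subsection{Empirical Risk Minimizers}

By \eqref{eq:table}, $R^*=50/9+O(\rho)$. Every observed $y_i$ has positive mass under every $\widehat\nu_{x,\theta}$. By Lemma~\ref{lem:bary}, its training loss is therefore, up to $O(\rho)$, a mixture of the two losses for its type in \eqref{eq:table}. The mixing proportions depend only on the prediction.

At each of the sixteen auxiliary values of $X$, all observations share one prediction, and each type has relative frequency $1/3+o_\Pr(1)$. Their average loss is thus $50/9+O(\rho)+o_\Pr(1)$, uniformly in $\theta$. At main points, $\theta^\circ$ attains the smaller entry of each column, and these entries average to $46/9$. Therefore
\[
\hR(\theta^\circ)=48/9+O(\rho)+o_\Pr(1).
\]
Since $2/9>1/5$, the first inequality in (iii) follows for small $\rho$.

Let $\bar t_\theta(a)$ be the value of $\bar t$ at the main point with direction $a$. Let $\pi(\theta)$ be the fraction of the $n$ observations that are anchors at main points with $\bar t_\theta(A_i)<0$. At such a point, kind (2) is impossible because $\Psi\ge0$. Uniformly in $\theta$, it follows that
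\[
\hR(\theta)\ge48/9+(12/9)\,\pi(\theta)-O(\rho)-o_\Pr(1).
\]
Thus $\hR(\widehat\theta)\le\hR(\theta^\circ)$ implies $\pi(\widehat\theta)\le O(\rho)+o_\Pr(1)$. An observation is an anchor at a main point with probability $1/6$, and its direction is then uniform. Since $\bar t_\theta$ is affine, the uniform law of large numbers for half-spaces applies. For small $\rho$, it shows that with probability tending to one, $\bar t_{\widehat\theta}\ge0$ on at least half of $\mathbb S^5$, for all such $\widehat\theta$.

Consider a main point $x$ with $\bar t_{\widehat\theta}(a)\ge0$, and the linear functional $\Lambda(p)=-u+2v_0$, which has norm $\sqrt5$. By \eqref{eq:Z} and \eqref{eq:EZ}, $\Lambda\{p_*(x)\}=-c-5/3$. An empirical minimizer $p$ of kind (1) has
\[
\Lambda(p)\ge\bar t-5b-4\delta\ge-5/3-4\delta-o_\Pr(1).
\]
For small $\delta$, this gives $|p-p_*(x)|\ge c/3$ with probability tending to one, uniformly in $x$ and $\widehat\theta$. The other points of $Hp_*(x)$ are at a distance from $p$ bounded below by an absolute constant. The same is true of the whole orbit if $p$ is of kind (2).

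Hence $\ell\{p_*(x),p\}\ge c^2/9$ on the support of $\omega=\hm_{\widehat\theta}(x)$. By \eqref{eq:growth},
\[
M(\omega,x)-M\{m_\oplus(x),x\}\ge\int F_{\nu_x}\,d\omega-\min F_{\nu_x}\ge c_1c^2/9 .
\]
These points $x$ have probability at least $1/4$, so (iii) holds with $c_0=c_1c^2/36$. \qed

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:list}}

Condition on the predictors, and put $r=k+1$, $\delta=\varepsilon/13$ and $L_0=\lceil4/\delta^2\rceil$. We may assume $n\ge2L_0$, since the bound is otherwise trivial. The properties of the projection $(w_{ij})$ give
\[
w_{ii}\ge1/n,\qquad \sum_iw_{ii}\le r,\qquad w_{ij}^2\le w_{ii}w_{jj}.
\]
We use Sperner's theorem \citep{Sperner}: an antichain in $\{-1,1\}^m$ has at most $\binom m{\lfloor m/2\rfloor}\le2^m/\sqrt m$ elements.

\subsection{Symmetrization}

Draw $Y_i^+$ and $Y_i^-$ independently from the conditional law of $Y_i$, draw independent uniform signs $s_i$, and set $Y_i=Y_i^{s_i}$. Define
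\[
D_i(\omega)=d^2(Y_i^-,\omega)-d^2(Y_i^+,\omega)\in[-1,1],\qquad
F_i(\omega,s)=\sum_jw_{ij}d^2(Y_j^{s_j},\omega).
\]
The prediction $\omega_i(s)$ at $X_i$ minimizes $F_i(\cdot,s)$. Put $\Gamma=n^{-1}\sum_is_iD_i\{\omega_i(s)\}$. The unused responses $Y_i^{-s_i}$ are an independent copy of the sample, so Hoeffding's inequality gives
\begin{equation}\label{eq:ghost}
\Pr\{|\Gamma-\Opt(g)|>\delta\}\le2e^{-2n\delta^2}.
\end{equation}
From now on we also condition on all pairs $(Y_i^+,Y_i^-)$.

\subsection{Most Observations Have Many Partners}

Partition $\Omega$ into $N=N(\delta/8)$ cells of diameter at most $\delta/4$, and classify $i$ by the cells containing $Y_i^+$ and $Y_i^-$. There are at most $N^2$ classes, and $\|D_i-D_j\|_\infty\le\delta$ within a class. Call $j$ a \emph{partner} of $i$ if it is in the same class and $w_{ij}^2\ge w_{ii}w_{jj}/(2r)$. Put
\[
\tau=\frac1{n\sqrt{2r}},\qquad b=\frac r{\delta n},\qquad m=\frac{\delta n}{2rN^2}.
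\]
Partners satisfy $|w_{ij}|\ge\tau$. Let $I$ be the set of indices that have $w_{ii}\le b$ and at least $m$ partners.

At most $\delta n$ indices violate the first requirement. Within one class, let $E$ be the set of indices that violate the second. The matrix $(w_{ij}/\sqrt{w_{ii}w_{jj}})_{i,j\in E}$ is positive semidefinite, with trace $|E|$ and rank at most $r$. Hence
\[
\frac{|E|^2}r\le\sum_{i,j\in E}\frac{w_{ij}^2}{w_{ii}w_{jj}}\le|E|\,m+\frac{|E|^2}{2r},
\]
so $|E|\le2rm$. Summing over classes gives $|I|\ge(1-2\delta)n\ge n/2$. If $\Gamma_I$ denotes the average of $s_iD_i\{\omega_i(s)\}$ over $i\in I$, then $|\Gamma|\le|\Gamma_I|+2\delta$.

\subsection{Near-Ties Are Rare}

Fix $i\in I$. There are at most $2/\delta$ values $t\in\delta\mathbb Z$ for which both $\{D_i\le t\}$ and $\{D_i\ge t+3\delta\}$ are nonempty. For these values, define
\[
U_{i,t}(s)=\min_{D_i(\omega)\le t}F_i(\omega,s)-\min_{D_i(\omega)\ge t+3\delta}F_i(\omega,s).
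\]
Let $\mu_i(s)=\min_t|U_{i,t}(s)|$, with $\mu_i=\infty$ if there is no such $t$.

Let $j$ be a partner of $i$. Changing $s_j$ from $-\mathrm{sign}(w_{ij})$ to $\mathrm{sign}(w_{ij})$ adds $-|w_{ij}|D_j$ to $F_i$. We have $D_j\le t+\delta$ on the first set and $D_j\ge t+2\delta$ on the second. The change therefore increases $U_{i,t}$ by at least $\tau\delta$, whatever the other signs are.

Fix the signs of all non-partners, and orient each partner's sign by $\mathrm{sign}(w_{ij})$. The sign vectors for which $U_{i,t}$ lies in a given half-open interval of length $\tau\delta$ form an antichain. For $h\ge\tau\delta$, the interval $[-h,h]$ is covered by at most $3h/(\tau\delta)$ such intervals. Sperner's theorem and a union bound over $t$ give
\[
\Pr(\mu_i\le h)\le\frac{6h}{\tau\delta^2\sqrt m}.
\]
Let $\mu(s)$ be the $\lceil\delta|I|\rceil$th smallest of the $\mu_i(s)$, $i\in I$. By Markov's inequality, for every $L\ge1$,
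\begin{equation}\label{eq:margin}
\Pr(\mu\le Lb)\le LQ,\qquad Q=\frac{6b}{\tau\delta^3\sqrt m}=\frac{12\,r^2N}{\delta^{9/2}\sqrt n}.
\end{equation}

\subsection{A Margin Implies Small Optimism}

Suppose that $s$ and $s'$ differ in at most $L$ coordinates, all in $I$. For $i\in I$, the function $F_i$ changes by at most $Lb$ in supremum norm. Thus each $U_{i,t}$, and hence $\mu$, changes by at most $2Lb$. Moreover,
\begin{equation}\label{eq:stable}
\mu_i(s)>2Lb\quad\Longrightarrow\quad|D_i\{\omega_i(s)\}-D_i\{\omega_i(s')\}|\le4\delta .
\end{equation}
Indeed, if the two values differed by more than $4\delta$, one would be at most $t$ and the other at least $t+3\delta$ for some $t\in\delta\mathbb Z$. Then $U_{i,t}(s)U_{i,t}(s')\le0$, which forces $|U_{i,t}(s)|\le2Lb$.

Let $L_0\le L\le|I|$. Choose a uniformly random $L$-element subset $J$ of $I$, and obtain $s'$ from $s$ by redrawing the signs in $J$ independently. Put
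\[
G=\frac1L\sum_{i\in J}s_iD_i\{\omega_i(s')\}.
\]
Given $(J,s')$, the original signs in $J$ are independent and uniform. Hence
\begin{equation}\label{eq:G}
\Pr(|G|>\delta\mid J,s')\le2e^{-L\delta^2/2}.
\end{equation}

Now fix $s$ with $|\Gamma_I|>10\delta$ and $\mu(s)>2Lb$. Fewer than $\delta|I|$ indices in $I$ have $\mu_i(s)\le2Lb$. The mean of $L$ values sampled without replacement from $[-1,1]$ has variance at most $1/L$. By Chebyshev's inequality, the following both hold with probability at least $1-2/(L\delta^2)\ge1/2$ over $J$:
\[
\Big|\frac1L\sum_{i\in J}s_iD_i\{\omega_i(s)\}\Big|>9\delta,\qquad
|\{i\in J:\mu_i(s)\le2Lb\}|\le2\delta L .
\]
In that case \eqref{eq:stable} gives $|G|>9\delta-4\delta-2\cdot2\delta=\delta$. If also $\mu(s)\le4Lb$, then $\mu(s')\le6Lb$. Since $s'$ is uniform, \eqref{eq:margin} and \eqref{eq:G} yield
\begin{align}
\Pr(|\Gamma_I|>10\delta,\ 2Lb<\mu\le4Lb)&\le24\,LQ\,e^{-L\delta^2/2},\label{eq:shell}\\
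\Pr(|\Gamma_I|>10\delta,\ \mu>2Lb)&\le4e^{-L\delta^2/2}.\label{eq:last}
\end{align}

Use \eqref{eq:margin} for the event $\mu\le2L_0b$. Use \eqref{eq:shell} for $L=L_0,2L_0,4L_0,\dots$ up to $|I|$, and \eqref{eq:last} for the largest of these values, which exceeds $n/4$. Since $\sum_{j\ge0}2^j\exp(-2^{j+1})<1$,
\[
\Pr(|\Gamma_I|>10\delta)\le26L_0Q+4e^{-n\delta^2/8}.
\]
Together with \eqref{eq:ghost}, this bounds $\Pr\{|\Opt(g)|>13\delta\}$. Both exponential terms are at most a constant times $1/(\delta\sqrt n)$, and Theorem~\ref{thm:upper} follows.

For Corollary~\ref{cor:list}, rescale the metric and take a union bound over $\mathcal G_n$. The first displayed inequality follows from the definition of $\widehat g$. The second holds because every $g$ has
\begin{equation}\label{eq:floor}
R_n(g)\ge\frac1n\sum_iM\{m_\oplus(X_i),X_i\}=R^*+O_\Pr(n^{-1/2}).
\end{equation}
\qed

\section{Proof of Theorem~\ref{thm:lower}}

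We use Example~\ref{ex:finite}. The space has $4q$ points, each within $5\lambda$ of $(\pm1,0,0,0)$. Thus $N(\varepsilon)\le2$ for $\varepsilon\ge10\lambda$, and $N(\varepsilon)\le4q\le40/\varepsilon$ otherwise. The diameter is $2+o(1)$. A prediction whose first coordinate equals the label has loss at most $100\lambda^2=100n^{-6}$, and any other has loss $4+o(1)$. Therefore $R^*=\frac12\cdot\frac14\cdot4+o(1)$.

\subsection{Finding a Balanced Threshold}

Let $B(t)=\sum_{j:X_j\le t}\sigma_j$. For $t\ge1/2$, its mean is $n(t-3/4)+o(1)$ and its variance is at most $n$. Let $t_-$ and $t_+$ be the smallest and largest candidate thresholds. For large $n$ they lie in $(5/8,13/16)$. Chebyshev's inequality gives $B(t_-)<0<B(t_+)$, except with probability $2/A^2+o(1)$.

Reveal the sample from left to right, up to the first $t_0\in\D$ with $t_0>t_-$ and $B(t_0)\ge0$. The unrevealed predictors are conditionally independent and uniform on $\D\cap(t_0,1]$. If $t_0\le t_+$, the conditional probability that one of them falls in $(t_0,t_0+1/(An)]$ is at most $16/(3A)$.

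With probability tending to one, the $X_j$ are distinct, at least $n/3$ of them lie below $1/2$, and both $(13/16,7/8]$ and $(7/8,1]$ contain sample points. On all these events, $B$ moves in unit steps and vanishes on $[t_0,t_0+1/(An)]$. This interval contains a candidate threshold. Hence, with probability at least $1-8/A-o(1)$, the events just listed hold and some candidate $t$ has $B(t)=0$. Fix such a $t$.

\subsection{Reading the Labels}

Let $n_t$ be the number of predictors with $X_j\le t$. Center the values $z(X_j)$ separately in the groups $X_j\le t$ and $X_j>t$, and call the resulting vector $\widetilde z$. Then $|\widetilde z_j|\le\eta$ in the first group, $|\widetilde z_j|\le2$ in the second, and $|\widetilde z|^2\ge1/2$. The two group indicators and $\widetilde z$ are an orthogonal basis for the span of $(1,g_t)$. For $X_i\le t$, it follows that
\[
w_{ij}=\frac{\mathbf 1\{X_j\le t\}}{n_t}+\frac{\widetilde z_i\widetilde z_j}{|\widetilde z|^2}.
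\]
The labels sum to zero in the first group and are constant in the second. Thus $|\sum_j\widetilde z_j\sigma_j|\le n\eta$, and the fitted label $\widehat\sigma_i=\sum_jw_{ij}\sigma_j$ satisfies
\[
|\widehat\sigma_i|\le2n\eta^2\quad\text{if }X_i\le t,\qquad
|\widehat\sigma_i-1|\le4n\eta\quad\text{if }X_i>t .
\]

Put $h_a=\sum_{j:X_j=a}w_{ij}\sigma_j$. Since $z$ is itself a feature, the fitted response at $X_i$ is
\[
f=\Big(\widehat\sigma_i,\ 2\lambda z(X_i),\ 0,\ 2\lambda\sum_ah_ae_a\Big).
\]
The prediction minimizes $|\omega|^2-2\omega\cdot f$ over $\Omega$. We have $\sum_ah_a^2=\sum_jw_{ij}^2\le1$. If $X_i>t$, then $f=(1,0,0,0)+o(1)$, and the prediction has the correct first coordinate.

If $X_i\le t$, subtract the constant $1+2\lambda^2-2\lambda^2\eta X_i^2$ from the objective and divide by $2\lambda^2$. At every point $y(\sigma,a)$ the result is at least $1-o(1)$, because $\max_a|h_a|=O(1/n)$. At $\omega(\sigma,a)$ it equals
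\[
\eta(a-X_i)^2-2\sigma h_a-\sigma\widehat\sigma_i/\lambda^2 .
\]
The last term is $O(nq^{-8})=o(q^{-7})$. Also, $h_a=\sigma_j/n_t+O(q^{-10})$ if $a=X_j\le t$, and $h_a=O(q^{-5})$ for all other $a$. The rescaled objective is therefore
\begin{itemize}
\item $-2/n_t+o(q^{-7})$ at $\omega(\sigma_i,X_i)$;
\item at least $-2/n_t+q^{-7}-o(q^{-7})$ at $\omega(\sigma_j,X_j)$, for $j\ne i$ with $X_j\le t$;
\item at least $-O(q^{-5})$ at all other points.
\end{itemize}
For large $n$, the unique minimizer is $\omega(\sigma_i,X_i)$. Every training label is thus reproduced, and $\hR(g_t)\le100n^{-6}$.

Finally, take $A=20$. By \eqref{eq:floor}, for large $n$ some member of the list has optimism above $1/4$ with probability at least $1/2$. The list has at most $1200\sqrt n$ members, so one of them has this property with probability at least $1/(2400\sqrt n)$. \qed

\section{Proof of Proposition~\ref{prop:rate}}

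In Example~\ref{ex:flat}, all the networks give the weights of simple linear regression on $X$. Up to an additive constant, each of the true, population and empirical objectives at $x$ is the squared distance to a point $f=(f_1,0,2x)$. On the arc belonging to $x$,
\[
|\omega(s,x)-f|^2=1+f_1^2+s^\alpha-2\chi(x)f_1s .
\]
For the true objective, $f_1=-\chi(x)$, and this equals $2+s^\alpha+2s$. All points off the arc have squared distance at least $9$. For the population objective, $f_1=0$ because $\chi(X)$ is orthogonal to $1$ and $X$, and the value is $1+s^\alpha$. All points off the arc then have squared distance at least $4$.

Both objectives are therefore uniquely minimized at $\omega(0,x)$, so $\Upsilon=0$. The distance from this point along the arc is comparable to $s$. This gives the separation and growth assumptions, with exponent $\alpha$ for $\MNN$. Their uniformity in $\theta$ is automatic. The entropy condition holds for every $\kappa<1$ because $\Omega$ is a bounded subset of $\R^3$. The remaining assumptions follow from the compactness of $\Omega$, the finiteness of $\D$, and the bounds on $w$ and $b$.

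For the empirical objective, $f_1=\widehat f_1(x)$ is affine in $x$ and is $O_\Pr(n^{-1/2})$. Moreover, $\sqrt n\,\widehat f_1(3)$ has a nondegenerate normal limit. Since $\sum_{x\in\D}\chi(x)\widehat f_1(x)=0$, we have $\max_x\chi(x)\widehat f_1(x)\ge|\widehat f_1(3)|/3$. This maximum thus has exact order $n^{-1/2}$ in probability. With probability tending to one, the prediction at $x$ is $\omega(s_x,x)$, where
\[
s_x=\{2\chi(x)\widehat f_1(x)/\alpha\}_+^{1/(\alpha-1)} .
\]
The excess risk is $\frac14\sum_{x\in\D}(s_x^\alpha+2s_x)$, which has exact order $n^{-1/\{2(\alpha-1)\}}$ in probability. \qed

\end{document}
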